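# Detecting Serial Dependence of Unknown Persistence in Binomial Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of independence against GLARMA alternatives involve persistence parameters that are not identified under the null hypothesis. Dunsmuir and He (2016) obtained normal and chi-squared limits with these parameters held fixed. We allow them to approach the boundary of the stationary region and find the sharp range of validity of the chi-squared limit for the score statistic. We then derive the limit law of that statistic maximized over all $d$ real nuisance roots in $(-1,1)$. After centring by $2d\log(\pi^{-1}\log n)$, the law is explicit and free of the regressors, the numbers of trials and the type of residual. When the autoregressive order does not exceed the moving average order, the resulting test attains the exact detection boundary $(2d\log\log n)^{1/2}$.

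**Keywords:** Binomial time series; GLARMA model; Supremum test; Extreme value limit; Minimax power.

## 1. Introduction

An analyst who fits a logistic regression to a time series needs to know whether serial dependence has been left out, and seldom knows how persistent it might be. A score test directed at one degree of persistence can miss another. Maximizing over persistence addresses this, but requires a range over which to maximize and a critical value.

We consider responses $Y_1,\dots,Y_n$ that, given the past, are binomial with $m_t$ trials and success probability $\dot b(W_t)$, where
$$W_t=x_t^{\mathsf T}\beta+Z_t,\qquad b(w)=\log(1+e^w).$$
The null hypothesis is $Z_t\equiv0$. Under the alternative, $Z_t$ follows a generalized linear autoregressive moving average (GLARMA) recursion. For a fixed nuisance parameter, Dunsmuir and He (2016, Theorems 1 and 2) give asymptotic normality of the likelihood estimator and a chi-squared limit for the score statistic. For the supremum over one nuisance parameter in a fixed interval, they use the tail bound of Davies (1987). Their simulations show it deteriorating as the interval approaches $(-1,1)$.

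The closest other work concerns linear models. Hannan (1982) related the likelihood ratio for white noise against ARMA$(1,1)$ to the maximum of a stationary Gaussian process, which diverges as the range is enlarged. Andrews and Ploberger (1996) and Dacunha-Castelle and Gassiat (1999) obtained limits with roots kept away from the unit circle. Tests against score-driven dynamics are given by Calvori et al. (2017) and Lin and Lucas (2025).

Extreme value limits of the kind found by Darling and Erdős (1956) also occur for normal mixtures (Bickel and Chernoff, 1993; Liu and Shao, 2004), where Hall and Stewart (2005) studied power. Iterated logarithms appear as the cost of adaptation in Spokoiny (1996) and, for portmanteau tests, in Guay, Guerre and Lazarová (2013). We know of no earlier limit law or exact detection boundary for the present problem with roots ranging over all of $(-1,1)$.

Section 2 defines the statistics and gives their null distributions. Section 3 treats power, and Section 4 discusses the scope of the results. The proofs are in the Supplementary Materials.

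## 2. GLARMA Models

Let $J_\phi$ and $J_\theta$ be the autoregressive and moving average lag sets, and put $J=J_\phi\cup J_\theta$ and $L=|J|$. In the parametrization of Dunsmuir and He,
$$Z_t=\sum_{j\in J_\phi\cap J_\theta}\omega_jZ_{t-j}+\sum_{j\in J_\phi\setminus J_\theta}\psi_jZ_{t-j}+\sum_{j\in J}\psi_je_{t-j}(W_{t-j}),\qquad e_t(w)=\frac{Y_t-m_t\dot b(w)}{\{m_t\ddot b(w)\}^{\gamma/2}}.\tag{1}$$
Here $\gamma\in\{0,1,2\}$ and pre-sample terms are zero. Under $H_0:\psi=0$, the parameter $\omega$ has no effect.

Factorize
$$P_\omega(z)=1-\sum_j\omega_jz^j=\prod_i(1-a_iz),$$
and call the $a_i$ the *roots*. We assume that $\rho(\omega)=\max_i|a_i|<1$, with $\rho=0$ if $P_\omega=1$, and put
$$N(\omega)=n\{1-\rho(\omega)\}.$$

### 2.1 Score, likelihood ratio and Wald statistics

At the true value $\beta_0$, write $\varepsilon_t=Y_t-m_t\dot b(x_t^{\mathsf T}\beta_0)$, $\sigma_t^2=m_t\ddot b(x_t^{\mathsf T}\beta_0)$ and $e_t=\sigma_t^{-\gamma}\varepsilon_t$. A *filter* is a real series $f(z)=\sum_{k\ge1}f_kz^k$, and $\|f\|_j$ is the $\ell^j$ norm of its coefficients. Define
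$$S(f)=n^{-1/2}\sum_{s<t\le n}f_{t-s}\varepsilon_te_s,\qquad v_k=n^{-1}\sum_{t=k+1}^n\sigma_t^2\sigma_{t-k}^{2-2\gamma},\qquad \langle f,g\rangle_v=\sum_kv_kf_kg_k .$$
Under $H_0$, the covariance of $S(f)$ and $S(g)$ is $\langle f,g\rangle_v$.

Let $f_\psi=\sum_{j\in J}\psi_jz^j/P_\omega$ and $V(\omega)=\{f_\psi:\psi\in\mathbb R^L\}$. The information matrices for $\beta$ and $\psi$ are given by
$$H=n^{-1}\sum_t\sigma_t^2x_tx_t^{\mathsf T},\qquad \psi^{\mathsf T}I(\omega)\psi=\|f_\psi\|_v^2 .$$
Hats on $S$, $v$ and $I$ denote evaluation at the logistic regression estimate $\hat\beta_0$. The score statistic of Dunsmuir and He is then
$$Q^{ST}(\omega)=\hat Q\{V(\omega)\},\qquad \hat Q(U)=\sup_{0\ne f\in U}\frac{\hat S(f)^2}{\|f\|_{\hat v}^2}.$$

For the likelihood statistics, put
$$\kappa(\omega)=N(\omega)^{-1/2}+1\{J_\phi\not\subseteq J_\theta\}\,n^{-1/2}\|1/P_\omega\|_1,\qquad h(\omega)=-\log\kappa(\omega).$$
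When $\kappa(\omega)<1$, let $(\hat\beta,\hat\psi)$ be any maximizer of the log-likelihood $l(\beta,\psi,\omega)$ over
$$\Theta(\omega)=\{(\beta,\psi):\ n^{1/2}|\beta-\hat\beta_0|\le h(\omega),\ \ n^{1/2}\|f_\psi\|_2\le h(\omega)\}.$$
Set
$$Q^{LR}(\omega)=2\{l(\hat\beta,\hat\psi,\omega)-l(\hat\beta_0,0,\omega)\},\qquad Q^{W}(\omega)=n\hat\psi^{\mathsf T}\hat I(\omega)\hat\psi .$$
This estimator is local. So is the argument of Dunsmuir and He, which expands the likelihood on bounded sets of local parameters.

### 2.2 Asymptotic properties near the unit circle

The design $(m_t,x_t)$ is a nonrandom array that may depend on $n$. Exogenous random designs are covered by conditioning.

**Condition 1.** The $m_t\ge1$ are uniformly bounded, and $\sup_nn^{-1}\sum_te^{c|x_t|}<\infty$ for every $c>0$.

**Condition 2.** The smallest eigenvalue of $n^{-1}\sum_tx_tx_t^{\mathsf T}$ is bounded away from zero for large $n$.

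Both regressor classes of Dunsmuir and He satisfy Condition 1, the stationary class almost surely by the ergodic theorem. Condition 2 is the nonsingularity that their results also need. We require neither stationarity of the design nor convergence of the information.

**Theorem 1.** *Assume Conditions 1 and 2 and $H_0$. Let the lag sets be arbitrary and let $\omega_n$ be nonrandom.*

*(a) If $N(\omega_n)\to\infty$, then $Q^{ST}(\omega_n)\to\chi^2_L$ in distribution.*

*(b) If $\kappa(\omega_n)\to0$, then $(\hat\beta,\hat\psi)$ is interior to $\Theta(\omega_n)$ with probability tending to one, and*
$$n^{1/2}\big(H^{1/2}(\hat\beta-\beta_0),\ I(\omega_n)^{1/2}\hat\psi\big)$$
*is asymptotically standard normal. Both $Q^{LR}(\omega_n)$ and $Q^W(\omega_n)$ equal $Q^{ST}(\omega_n)+o_p(1)$.*

*(c) No constant lower bound on $N$ suffices in (a). For GLARMA$(1,1)$ with an intercept only, constant $m_t$ and $\omega_n=-1+K/n$, the conclusion of (a) fails for every $K>0$.*

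A fixed $\omega$ satisfies both (a) and (b). For GLARMA$(1,1)$, Dunsmuir and He (Section 5) note that their proof needs $n^{1/2}(1-\omega)$ to be large. Theorem 1 needs only $n(1-|\omega|)\to\infty$.

### 2.3 Asymptotic distribution of the supremum tests

Now take $J_\phi=\{1,\dots,p\}$ and $J_\theta=\{1,\dots,q\}$. Then $L=\max(p,q)$, and there are $d=\min(p,q)\ge1$ nuisance parameters. Put
$$\ell=\log\log n,\qquad c_n=2\log(\pi^{-1}\log n),$$
$$\Omega=\{\omega:\ a_1,\dots,a_d\in(-1,1)\},\qquad \Omega_n=\{\omega\in\Omega:\ N(\omega)\ge e^{\ell^2}\}.$$
Repeated roots are allowed. When $d=1$, the set $\Omega$ is the whole stationary region.

**Theorem 2.** *Assume Conditions 1 and 2 and $H_0$. Then*
$$\sup_{\omega\in\Omega}Q^{ST}(\omega)-d\,c_n\ \longrightarrow\ \chi^2_{L-d}-2\sum_{i=1}^d\log\Gamma_i\quad\text{in distribution},\tag{2}$$
*where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit rate Poisson process independent of $\chi^2_{L-d}$, and $\chi_0^2=0$. The same limit holds with $\Omega_n$ in place of $\Omega$. If $p\le q$, it also holds for the suprema of $Q^{LR}$ and $Q^W$ over $\Omega_n$.*

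For GLARMA$(1,1)$ this reads
$$P\Big\{\sup_{|\omega|<1}Q^{ST}(\omega)\le2\log\log n-2\log\pi+x\Big\}\to\exp(-e^{-x/2}).$$
When $d\ge2$, the restriction to real roots cannot be removed.

**Proposition 1.** *Let $d\ge2$, with an intercept only and constant $m_t$. Under $H_0$,*
$$\sup_{\rho(\omega)<1}Q^{ST}(\omega)\ge\{1+o_p(1)\}(\log n)^2 .$$

## 3. Power of the Supremum Score Test

Let $p\le q$ and $0<\alpha<1$. Let $\varphi_n^*$ be the test that rejects when the left side of (2) exceeds the $1-\alpha$ quantile of the right side.

We measure an alternative by $\lambda=\{n\psi^{\mathsf T}I(\omega)\psi\}^{1/2}$, the square root of the usual noncentrality parameter. Fix $c_*>(2d)^{1/2}$ and, for real $x$, define
$$\mathcal A_n(x)=\{(\beta_0,\psi,\omega):\ \omega\in\Omega_n,\ \ (2d\ell)^{1/2}+x\le\lambda\le c_*\ell^{1/2}\}.$$
Write $\mathcal E_n(\varphi,x)$ for the supremum over $\mathcal A_n(x)$ of the type II error of a test $\varphi$. Let $\Phi$ be the standard normal distribution function.

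**Theorem 3.** *Assume Conditions 1 and 2 and $p\le q$.*

*(a) The supremum score test satisfies*
$$\limsup_n\mathcal E_n(\varphi_n^*,x)\le(1-\alpha)\Phi(-x).$$

*(b) Every sequence of tests $\varphi_n$ of asymptotic level $\alpha$, even one that uses $\beta_0$, satisfies*
$$\liminf_n\mathcal E_n(\varphi_n,x)\ge(1-\alpha)\Phi(-x/\sqrt d)^d .$$

*(c) Consider a test that compares the maximum of $Q^{ST}$ over a fixed finite subset of $\Omega$ with a fixed critical value. Its power minus its size tends to zero along some sequence in $\mathcal A_n(x)$.*

The bounds in (a) and (b) both tend to $0$ as $x\to\infty$ and to $1-\alpha$ as $x\to-\infty$. Hence $(2d\log\log n)^{1/2}$ is the detection boundary, up to a bounded additive term. For $d=1$ the bounds coincide, so $\varphi_n^*$ is asymptotically minimax, with worst-case power $\alpha+(1-\alpha)\Phi(x)$.

## 4. Discussion and Conclusions

The supremum score test can be calibrated without trimming the range of its real roots, and it needs only a logistic regression fit. Every supremum test applied by Dunsmuir and He has $d=1$ and $p\le q$. In that case, Theorems 2 and 3 give the null law over the entire stationary region and the exact minimax power.

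The likelihood results concern local maximizers. For $d\ge2$, we have not determined the exact minimax power at the boundary or a limit law with complex roots.

Convergence in (2) should be expected to be slow. For GLARMA$(1,1)$ and $n=200$, (2) gives 10%, 5% and 1% points of 5.55, 6.99 and 10.25. The simulated values of Dunsmuir and He on $[-0.99,0.99]$ are 5.47, 7.73 and 17.00. Small tail probabilities in short series therefore still call for simulation.

## Supplementary Materials

### S1. Notation and basic bounds

Probabilities refer to $H_0$ unless stated otherwise, and $n$ is large. The constants $c,C>0$ may change from line to line. They may depend on a moment order $r\ge2$, but not on $n$ or $\omega$.

We write $\|Y\|_{(r)}=(E|Y|^r)^{1/r}$ and use $|\cdot|_j$ for vector norms. The diagonal matrix with entries $a_t$ is $[a]$, and $T_f$ is the strictly lower triangular $n\times n$ matrix $(f_{t-s})$. The operator, Hilbert–Schmidt and Schatten 4-norms carry the subscripts op, HS and S4.

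The symbol $w_t$ denotes a weight of the form $Ce^{C|x_t|}$. Products of weights are weights, and $\sum_tw_t^r\le Cn$. The variables $\eta_t=\varepsilon_t/\sigma_t$ are independent and standardized. We have $\sigma_t\le C$, while $\sigma_t^{-1}$ and $|\eta_t|$ are at most $w_t$. The Cauchy–Schwarz inequality gives
$$v_k\le C,\qquad v_k\ge c\ \ (k\le n/2),\qquad c|u|^2\le u^{\mathsf T}Hu\le C|u|^2 .\tag{3}$$
For example, $(1-k/n)^2\le v_k\,n^{-1}\sum_{t>k}\sigma_t^{-2}\sigma_{t-k}^{2\gamma-2}\le Cv_k$.

Three standard inequalities are used repeatedly.

* **(W)** By Whittle (1960), $\|a^{\mathsf T}\eta\|_{(r)}\le C|[w]a|_2$ and $\|\eta^{\mathsf T}A\eta-\operatorname{tr}A\|_{(r)}\le C\|[w]A[w]\|_{\rm HS}$. These remain true if some $\eta_t$ are replaced by independent standard normals.
* **(K)** Let $Y_\theta$ be a continuous process with values in a normed space, indexed by a compact convex set of bounded dimension and diameter. Suppose that $\|Y_\theta\|_{(r)}\le\delta$ and $\|Y_\theta-Y_{\theta'}\|_{(r)}\le\delta|\theta-\theta'|$, with $r$ exceeding the dimension. Kolmogorov's chaining bound gives $\|\sup_\theta|Y_\theta|\|_{(r)}\le C\delta$.
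* **(B)** By Borell's inequality, the supremum $Y$ of a bounded centred Gaussian family with variances at most one satisfies $P(Y>EY+y)\le e^{-y^2/2}$.

We have $\|[w]T_f[w]\|_{\rm HS}^2\le Cn\|f\|_2^2$. Also, (W) and Jensen's inequality give $E|(T_fe)_t|^r\le C\|f\|_2^{r-2}\sum_{k<t}f_k^2w_{t-k}^r$. Hence
$$\|S(f)\|_{(r)}\le C\|f\|_2,\qquad \big\||T_fe|_j\big\|_{(r)}\le Cn^{1/j}\|f\|_2\quad(j=2,3).\tag{4}$$
Each column of $T_f^{\mathsf T}T_f$ has length at most $\|f\|_1\|f\|_2$. Using $2w_s^2w_t^2\le w_s^4+w_t^4$, we obtain
$$\|T_f[w]\|_{\rm op}^4\le\|T_f[w]\|_{\rm S4}^4=\sum_{s,t}w_s^2w_t^2(T_f^{\mathsf T}T_f)_{st}^2\le Cn\|f\|_1^2\|f\|_2^2 .\tag{5}$$

Put $\Delta=n^{-1/2}\sum_tx_t\varepsilon_t$, which has bounded moments of all orders. Let $l_0$ be the log-likelihood at the truth. Then
$$l(\beta_0+n^{-1/2}u,0,\omega)-l_0=u^{\mathsf T}\Delta-\tfrac12u^{\mathsf T}Hu+O(n^{-1/2}|u|^3).$$
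By concavity, $\hat u_0=n^{1/2}(\hat\beta_0-\beta_0)$ is within $Cn^{-1/5}$ of $H^{-1}\Delta$ whenever $|H^{-1}\Delta|\le\frac12\log n$. Thus
$$\hat u_0=O_p(1),\qquad P(|\hat u_0|>\log n)=O\{(\log n)^{-A}\}\quad\text{for every }A.\tag{6}$$

For $|a|<1$, put
$$K_a(z)=\frac{(1-|a|^2)^{1/2}}{1-az},\qquad B_a(z)=\frac{z-\bar a}{1-az}.$$
The classical Takenaka–Malmquist functions $E_j=K_{a_j}\prod_{i<j}B_{a_i}$, $j\le m$, form an $\ell^2$-orthonormal basis of
$$\mathcal R(a_1,\dots,a_m)=\Big\{P(z)\Big/\prod_{i\le m}(1-a_iz):\ \deg P<m\Big\}.$$

**Lemma 1.** *Fix $m,j\ge1$, and let $f\in z^j\mathcal R(a_1,\dots,a_m)$ be a filter with all $|a_i|\le\rho<1$. Then $\|f\|_1\le C(1-\rho)^{-1/2}\|f\|_2$. There is a constant $N_0\ge2$ such that $\|f\|_v\asymp\|f\|_2$ whenever $n(1-\rho)\ge N_0$.*

*Proof.* The first claim follows from $\|B_a\|_1\le3$ and $\|K_a\|_1^2=(1+|a|)/(1-|a|)$.

On the unit circle, $|B_a|=1$, $|B_a'|\le2/(1-\rho)$ and $|K_a'|\le|K_a|/(1-\rho)$. Parseval's identity gives $\sum k^2f_k^2\le C(1-\rho)^{-2}\|f\|_2^2$. So for large $N_0$, the lags $k\le n/2$ carry at least half of $\|f\|_2^2$. Now apply (3). ∎

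The lemma applies to $V(\omega)$ for any lag sets, after adjoining zero roots.

### S2. Three approximations

Let $n^{-1/2}\le\kappa\le1$. Call a family of filters $g_\theta$, indexed as in (K), *$\kappa$-regular* if it is bounded by $C$ and $C$-Lipschitz in the norm
$$\|g\|_2+\|g\|_1/(\kappa\sqrt n).$$

**Lemma 2.** *Let $g_\theta$ be $\kappa$-regular and let $1\le h\le\log n$. Let $S^u$ and $v^u$ denote $S$ and $v$ evaluated at $\beta_0+n^{-1/2}u$. Then*
$$\Big\|\sup_{\theta,\,|u|\le h}|S^u(g_\theta)-S(g_\theta)|\Big\|_{(r)}\le Ch^2\kappa,\qquad \sup_{k,\,|u|\le h}|v_k^u-v_k|\le Chn^{-1/2}.$$

*Proof.* The second bound follows from the mean value theorem and Condition 1.

For the first, write $\varepsilon^u=\varepsilon+\mu$ and $e^u=e+[\nu]\varepsilon+\tilde\nu$. The vectors $\mu,\nu,\tilde\nu$ are nonrandom and vanish at $u=0$. Their $t$th entries have gradients in $u$ bounded by $n^{-1/2}w_t$. Then
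$$n^{1/2}\{S^u(g)-S(g)\}=\varepsilon^{\mathsf T}T_g[\nu]\varepsilon+\varepsilon^{\mathsf T}T_g\tilde\nu+\mu^{\mathsf T}T_g(e+[\nu]\varepsilon)+\mu^{\mathsf T}T_g\tilde\nu .$$
By (W) and Young's inequality, the four terms have moment norms at most
$$Ch\|g\|_2,\qquad Ch\|g\|_1,\qquad C|w|_4\|g\|_1|\mu|_4\le Ch\|g\|_1,\qquad Ch^2\|g\|_1 .$$
The terms are sums of multilinear expressions in $g,\mu,\nu,\tilde\nu$. The same estimates therefore bound their increments in $(\theta,u/h)$, and (K) applies. ∎

Let $\xi_1,\dots,\xi_{n-1}$ be independent standard normals and put $G(f)=\sum_kv_k^{1/2}f_k\xi_k$. This process has the same covariance as $S$. The next proof combines Lindeberg replacement with Gaussian integration by parts, as in Nourdin, Peccati and Reinert (2010).

**Lemma 3.** *Let $g_1,\dots,g_m$ satisfy $\|g_i\|_2\le C$ and $\|g_i\|_1\le C\kappa\sqrt n$. The data can be coupled with $\xi$, and with a vector $\Delta^*\sim N(0,H)$ independent of $\xi$, so that*
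$$P\Big\{|\Delta-\Delta^*|_\infty\vee\max_i|S(g_i)-G(g_i)|>\delta\Big\}\le\delta,\qquad \delta=C(m^3\kappa^{1/2})^{1/4}.$$

*Proof.* Write the coordinates of $(\Delta,S(g_1),\dots,S(g_m))$ as $F_i(\eta)=a_i^{\mathsf T}\eta+\eta^{\mathsf T}A_i\eta$. Here $|a_i|_2\le C$, and $A_i$ is symmetric with zero diagonal. By (5), $\|A_i\|_{\rm S4}\le C\kappa^{1/2}$. Let $\chi$ be a bounded smooth function whose second and third partial derivatives are bounded by $M$.

First replace the $\eta_t$, one at a time, by independent standard normals $\zeta_t$. Each $F_i$ is affine in the $t$th variable, with a slope $U_{ti}$ independent of that variable. For the quadratic coordinates, (W) and Jensen's inequality give
$$E|U_{ti}|^3\le n^{-3/2}w_t\sum_{s\ne t}g_{i,|t-s|}^2w_s .$$
For the linear coordinates, $|U_{ti}|^3\le n^{-3/2}w_t$. The first two moments of $\eta_t$ and $\zeta_t$ agree, so Taylor's theorem gives
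$$|E\chi(F(\eta))-E\chi(F(\zeta))|\le CMm^2\sum_{i,t}w_tE|U_{ti}|^3\le CMm^3n^{-1/2}.\tag{7}$$

Next take $F=F(\zeta)$. For smooth $\chi_1$, integration by parts gives
$$E\{F_i\chi_1(F)\}=\sum_jE\{\Xi_{ij}\,\partial_j\chi_1(F)\},\qquad \Xi_{ij}=(a_i+A_i\zeta)^{\mathsf T}(a_j+2A_j\zeta).$$
The mean of $\Xi_{ij}$ is $\operatorname{Cov}(F_i,F_j)$. Its standard deviation is at most $C\kappa^{1/2}$, because $\|A_iA_j\|_{\rm HS}\le\|A_i\|_{\rm S4}\|A_j\|_{\rm S4}$.

Let $F^*$ be an independent centred Gaussian vector with the same covariance. Differentiating $E\chi(\sqrt y\,F+\sqrt{1-y}\,F^*)$ in $y$ gives
$$|E\chi(F)-E\chi(F^*)|\le\tfrac12M\sum_{i,j}E|\Xi_{ij}-E\Xi_{ij}|\le CMm^2\kappa^{1/2}.$$

We may assume $\delta\le1$. For a Borel set $\mathcal B$, let $\mathcal B^\delta$ be its enlargement in the maximum norm. Take $\chi$ to be the indicator of $\mathcal B^{\delta/2}$ convolved with a smooth product density on the cube of radius $\delta/2$. Then $M\le C\delta^{-3}$, so
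$$P\{F(\eta)\in\mathcal B\}\le P(F^*\in\mathcal B^\delta)+\delta .$$
By Strassen (1965), these inequalities yield a coupling with $P\{|F(\eta)-F^*|_\infty>\delta\}\le\delta$. Finally, draw $\xi$ from its conditional law given $F^*$. ∎

Like Dunsmuir and He, we treat the likelihood by linearizing the state equation. The bound (5) makes the linearization uniform near the unit circle.

**Lemma 4.** *Let $g_\theta$ be $\kappa$-regular, with $\kappa$ small and $1\le h\le C\log(1/\kappa)$. Let $l(u,\theta)$ be the log-likelihood for $\beta=\beta_0+n^{-1/2}u$ and $Z=T_fe(W)$, where $f=hn^{-1/2}g_\theta$. For every $A$, outside an event of probability at most $C_A\kappa^A$,*
$$\sup_{\theta,\,|u|\le h}\Big|l(u,\theta)-l_0-u^{\mathsf T}\Delta+\tfrac12u^{\mathsf T}Hu-hS(g_\theta)+\tfrac12h^2\|g_\theta\|_v^2\Big|\le\kappa^{1/4}.$$

*Proof.* Include $u/h$ in $\theta$, and let $\mathbf X$ be the design matrix. Put $D^0=n^{-1/2}\mathbf Xu+T_fe$. By (4) and (K),
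$$\big\|\sup_\theta|D^0|_j\big\|_{(r)}\le Chn^{1/j-1/2}\quad(j=2,3).\tag{8}$$

Let $\Psi_t(y)=e_t(x_t^{\mathsf T}\beta_0+\bar y)-e_t$, where $\bar y$ is $y$ clipped to $[-1,1]$. This function is $w_t$-Lipschitz and vanishes at zero. Define $D$ and $R$ by the triangular system
$$D=D^0+R,\qquad R=T_f\Psi(D).$$
Both are predictable. If $|D|_\infty\le1$, then $D=W-\mathbf X\beta_0$.

By (5), $\|T_f[w]\|_{\rm S4}\le\delta:=Ch\kappa^{1/2}\le\frac12$, and the corresponding increments are at most $\delta|\theta-\theta'|$. With primes denoting evaluation at $\theta'$,
$$R-R'=T_{f-f'}\Psi(D)+T_{f'}\{\Psi(D)-\Psi(D')\}.$$
It follows that
$$|R|_2\le2\delta|D^0|_2,\qquad |R-R'|_2\le4\delta|\theta-\theta'|\,|D^0|_2+2\delta|D^0-D^{0\prime}|_2 .\tag{9}$$
Since $\kappa\ge n^{-1/2}$, (8) and (9) give $\|\sup_\theta|D|_3\|_{(r)}\le Ch^2\kappa^{1/3}$. Clipping is therefore inactive outside an event of probability $C_A\kappa^A$. When it is inactive,
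$$l(u,\theta)-l_0=\varepsilon^{\mathsf T}D-\tfrac12|[\sigma]D|_2^2+O(|D|_3^3).$$

In the linear term, $\varepsilon^{\mathsf T}D^0=u^{\mathsf T}\Delta+hS(g_\theta)$. The remainder $\varepsilon^{\mathsf T}R$ is a martingale sum with bounded $\varepsilon_t$. By Burkholder's inequality, (9) and (K), its supremum has moment norms at most $Ch\delta$.

In the quadratic term, replacing $D$ by $D^0$ costs at most $C\delta|D^0|_2^2$. Moreover,
$$|[\sigma]D^0|_2^2=u^{\mathsf T}Hu+2n^{-1/2}u^{\mathsf T}\mathbf X^{\mathsf T}[\sigma^2]T_fe+|[\sigma]T_fe|_2^2 .$$
By (W) and (5), the middle term has moment norms at most $Ch\delta$. The last term has mean $h^2\|g_\theta\|_v^2$ and centred moment norms at most $C\delta^2$. The increments obey the corresponding bounds by bilinearity, so (K) makes these estimates uniform.

The total error is thus dominated by a variable with moment norms at most $Ch^6\kappa^{1/2}$. Markov's inequality completes the proof. ∎

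### S3. Proof of Theorem 1

*(a)* Choose a $v$-orthonormal basis of $V(\omega_n)$. Lemmas 1 and 3, with $\kappa=N^{-1/2}$, show that its scores and $H^{-1/2}\Delta$ are jointly asymptotically standard normal. Let $Q_0$ be the sum of the squares of these scores, which is the score statistic evaluated at $\beta_0$. Lemma 2 and (6) give $Q^{ST}=Q_0+o_p(1)$.

*(b)* Take $\kappa=\kappa(\omega_n)$ and $h=2h(\omega_n)$. Write $f_\psi=hn^{-1/2}g$, with $g$ in the $\ell^2$ unit ball of $V(\omega_n)$. In orthonormal coordinates this ball is $\kappa$-regular, by Lemma 1.

Recursion (1) has filter $hn^{-1/2}\tilde g$, where
$$\tilde g=\frac g{1-\phi},\qquad \phi=\sum_{j\in J_\phi\setminus J_\theta}\psi_jz^j/P_\omega .$$
Since $|\psi|=\|P_\omega f_\psi\|_2\le C\|f_\psi\|_2$, the linear map $g\mapsto\phi$ satisfies $\|\phi\|_1\le Ch\kappa\|g\|_2$. By Young's inequality, both $\tilde g$ and $(\tilde g-g)/(h\kappa)$ are $\kappa$-regular.

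Apply Lemma 4 to $\tilde g$, and then replace $\tilde g$ by $g$ using (4) and (K). With $F=n^{1/2}f_\psi$, this gives
$$l-l_0=u^{\mathsf T}\Delta-\tfrac12u^{\mathsf T}Hu+S(F)-\tfrac12\|F\|_v^2+O(\kappa^{1/4})\tag{10}$$
uniformly on $\Theta(\omega_n)$, with probability tending to one.

The quadratic in (10) is maximized at $(H^{-1}\Delta,F^*)$, where $F^*\in V(\omega_n)$ satisfies $\langle F^*,\cdot\rangle_v=S(\cdot)$ on $V(\omega_n)$. In particular $\|F^*\|_v^2=Q_0$. Because $|\Delta|+Q_0^{1/2}=o_p(h)$, this point and a unit neighbourhood of it lie in the rescaled $\Theta(\omega_n)$ with probability tending to one.

Strong concavity of the quadratic then places every maximizer of $l$ within $C\kappa^{1/8}$ of this point. Together with the joint normality in (a), this proves the claims about the estimator. It also gives
$$Q^{LR}=Q_0+O(\kappa^{1/4}),\qquad Q^W=Q_0+O(h\kappa^{1/8}).\tag{11}$$

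*(c)* The fitted Pearson residuals are $\{1+o_p(1)\}(\eta_t-\bar\eta)$, with a factor that does not depend on $t$. The triangular matrix $(\omega_n^{t-s-1})_{s<t}$ has row and column sums bounded by one, and the sum of its squared entries is of exact order $n^2$. Centring by $\bar\eta$ therefore has a vanishing effect, and
$$Q^{ST}=(\eta^{\mathsf T}A\eta)^2+o_p(1).$$
Here $A$ is symmetric with zero diagonal, $2\operatorname{tr}A^2=1$, and its other entries are proportional to $\omega_n^{|t-s|-1}$. Evaluating this quadratic form at the vector $n^{-1/2}((-1)^t)_t$ shows that $\|A\|_{\rm op}\ge c$.

If $Q^{ST}$ converged to $\chi_1^2$, then so would $(\zeta^{\mathsf T}A\zeta)^2$, by (7). All its moments are bounded, so its second moment would tend to 3. But $E(\zeta^{\mathsf T}A\zeta)^4=3+48\operatorname{tr}A^4\ge3+c$. ∎

### S4. Proof of Theorem 2

Put $j_0=L-d+1$. The space $V(\omega)$ is the sum of $\operatorname{span}(z,\dots,z^{j_0-1})$ and $z^{j_0}\mathcal R(a_1,\dots,a_d)$, and these two spaces involve disjoint lags.

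We use a hyperbolic change of variable, as in Hannan (1982), modified to reach the unit circle. Choose $N_0$ in Lemma 1 to work for all $m\le\max(d,2)$, and set
$$\tau=1-N_0/n,\qquad a_i=\tau^{-1}\tanh s_i,\qquad |s_i|<s^*:=\operatorname{artanh}\tau=\tfrac12\log n+O(1).$$
For $\mathbf s\in[-s^*,s^*]^{d'}$ with $d'\le d$, form the functions $E_j$ from the roots $\tanh s_i$. Let $g_j^{\mathbf s}$ be $z^{j_0}E_j(z/\tau)$ truncated to lags below $n$, and let $U(\mathbf s)$ be the span of these filters. For $d'=d$,
$$Q^{ST}(\omega)=\sum_{k<j_0}\hat S(z^k)^2/\hat v_k+\hat Q\{U(\mathbf s)\}.\tag{12}$$

For $a=\tanh s$, we have $\|K_a\|_1=e^{|s|}$ and $\|K_a\|_\infty=\operatorname{sech}s$. Also $1\le\tau^{-k}\le C$ for $k\le n$. With Lemma 1, these facts give
$$\Big\|\sum_jy_jg_j^{\mathbf s}\Big\|_v\asymp|y|,\qquad \|g_j^{\mathbf s}\|_2\le C,\qquad \|g_j^{\mathbf s}\|_1\le Ce^{\max|s_i|},\qquad \|g_j^{\mathbf s}\|_\infty\le Ce^{-\min|s_i|}.\tag{13}$$
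The identities $\partial_sK_a=K_aB_a$ and $\partial_sB_a=B_a^2-1$ show that first and second derivatives in $\mathbf s$ satisfy the same $\ell^1$ and $\ell^2$ upper bounds. By Lemma 2 and (6), the norm equivalence in (13) also holds for $\hat v$, outside an event of probability $O\{(\log n)^{-A}\}$.

Put $\Lambda=\ell^2/3$ and $s^\circ=s^*-\Lambda$. Call $\mathbf s$ *inner* if $\max|s_i|\le s^\circ$. Every point of $\Omega_n$ corresponds to an inner $\mathbf s$.

Call a sequence $Y_n$ *negligible* if $P\{|Y_n|>(\log n)^{-A}\}=O\{(\log n)^{-A}\}$ for every $A$. For example, $e^{-c\Lambda}$ times any power of $\log n$ is negligible.

**Step 1. Uniform Gaussian approximation.** On inner unit cubes, the families $g_j^{\mathbf s}$ are $\kappa$-regular with $\kappa=e^{-\Lambda}$. For each $d'\le d$, take a grid of mesh $e^{-\Lambda/(12d)}$ on the inner region. Apply Lemma 3 to all the grid filters and to $z,\dots,z^{j_0-1}$. Their number is $m\le C(\log n)^de^{\Lambda/12}$, so the coupling error is negligible.

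By (4) and (K), the largest oscillation of $S(g_j^{\mathbf s})$ or $G(g_j^{\mathbf s})$ over a grid cell has $r$th moment norm at most $Cm^{1/r}e^{-\Lambda/(12d)}$. For $r>d$ this is negligible. Lemma 2 with $h=\log n$, together with (6), shows that $\hat S-S$ is also uniformly negligible.

Let $Q_G(U)=\sup_{0\ne f\in U}G(f)^2/\|f\|_v^2$. By (K), the supremum of $|G(g_j^{\mathbf s})|$ has moment norms at most $C(\log n)^d$. Using (13), we conclude that
$$\sup_{\mathbf s\text{ inner}}\big|\hat Q\{U(\mathbf s)\}-Q_G\{U(\mathbf s)\}\big|\quad\text{is negligible}.\tag{14}$$
The same holds for the statistic evaluated at $\beta_0$. The first term in (12) differs negligibly from $\sum_{k<j_0}\xi_k^2$. This sum is $\chi_{L-d}^2$ and is independent of all the $G(g_j^{\mathbf s})$.

**Step 2. Reduction to separated roots.** Order the $|s_i|$ and divide the roots into clusters by cutting at every gap larger than $\Lambda$. By partial fractions, $U(\mathbf s)$ is the sum of the cluster spaces.

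Let $f$ and $f'$ belong to different cluster spaces, with $f$ in the one having smaller $|s_i|$. By (13),
$$|\langle f,f'\rangle_{\hat v}|\le C\|f\|_1\|f'\|_\infty\le Ce^{-\Lambda}\|f\|_{\hat v}\|f'\|_{\hat v}.$$
Joining orthonormal bases of the cluster spaces therefore gives, uniformly in $\mathbf s$,
$$\hat Q\{U(\mathbf s)\}=\{1+O_p(e^{-\Lambda})\}\sum_{\text{clusters }\mathbf c}\hat Q\{U(\mathbf c)\}.\tag{15}$$

All possible inner clusters are covered by $C\Lambda^d\log n$ unit cubes. On each cube, $\sup Q_G^{1/2}$ is the supremum of a Gaussian family with unit variances, and it has bounded mean by (K). By (B), a union bound and (14), every inner cluster contributes at most $\{2+o_p(1)\}\ell$, uniformly.

All other clusters are covered by $C\Lambda^d$ unit cubes. On these, use (4), (K) and Lemma 2, with $\kappa=1$ and $h$ a large constant. The largest contribution of such a cluster is $O_p(\Lambda^{2d/r})$, which is $o_p(\ell)$ for $r>4d$.

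Consequently, (15) is at most $\{2d-2+o_p(1)\}\ell$ unless there are $d$ clusters, all inner. In that remaining case it equals
$$\sum_{i=1}^dX(s_i)^2+o_p(1),\qquad X(s)=G(g_1^s)/\|g_1^s\|_v .\tag{16}$$

**Step 3. The geometry of $X$.** The correlation function $\varrho$ of $X$ satisfies
$$|\varrho(s,s')|\le Ce^{-||s|-|s'||},\qquad 1-\varrho(s,s')^2\ge c\tanh^2(s-s').\tag{17}$$
The first bound follows from (13). For the second, Lemma 1 with two roots bounds $1-\varrho^2$ below by $c\min_y\|K_{\tanh s}-yK_{\tanh s'}\|_2^2$. The inner product of these two unit vectors is $\operatorname{sech}(s-s')$.

Regard $X$ as a curve on the unit sphere of $L^2(P)$. By (13) and (17), its speed $\varsigma(s)=\|X'(s)\|_{(2)}$ lies between two positive constants, and its curvature is bounded. We claim that
$$\int_{-s^*}^{s^*}|\varsigma(s)-1|\,ds\le C.\tag{18}$$
This estimate is the reason the design does not affect the limit.

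Put
$$F(y)=\sum_{k\ge0}\tau^{-2k}v_{j_0+k}\,y^k,\qquad A(y)=(1-y)F(y).$$
The covariance of $G(g_1^s)$ and $G(g_1^{s'})$ is $\operatorname{sech}s\,\operatorname{sech}s'\,F(\tanh s\tanh s')$. The squared speed is the mixed derivative of its logarithm on the diagonal. So, at $y=\tanh^2s$,
$$A(y)=\|g_1^s\|_v^2\asymp1,\qquad \varsigma(s)^2=1+(1-y)^2\{yA'(y)/A(y)\}'.\tag{19}$$

The coefficients of $F$ are $n^{-1}$ times lagged inner products of the sequences $\tau^{-2t}\sigma_t^2$ and $\tau^{2(t+j_0)}\sigma_t^{2-2\gamma}$, $1\le t\le n$. Both sequences have squared length $O(n)$. By Parseval's identity and the Cauchy–Schwarz inequality, the $k$th coefficient is $\int z^k\,d\mu(z)$ for a complex measure $\mu$ on the unit circle with total variation at most $C$. Hence
$$A'(y)=\int\frac{z-1}{(1-yz)^2}\,d\mu(z),\qquad A''(y)=\int\frac{2z(z-1)}{(1-yz)^3}\,d\mu(z).$$
Since $3|1-yz|\ge1-y+|1-z|$, it follows that
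$$(1-y)|A'(y)|\le C,\qquad \int_0^1\{|A'(y)|+(1-y)|A''(y)|\}\,dy\le C.$$
By (19), $|\varsigma-1|\le C(1-y)\{|A'|+(1-y)|A''|\}$. For $s\ge1$ we have $ds\le C\,dy/(1-y)$. Symmetry and boundedness of $\varsigma$ now give (18).

**Step 4. Extremes of $X$.** We follow the blocking method of Leadbetter, Lindgren and Rootzén (1983). On an arc of length $a$, Rice's formula gives the bound used by Davies (1987):
$$P(\max|X|>y)\le2\{1-\Phi(y)\}+\frac a\pi e^{-y^2/2}.\tag{20}$$

Divide $[0,s^\circ]$ into blocks of length $\Lambda$, the last possibly shorter. Let $M_j$ be the maximum of $X(s)^2-c_n$ over $|s|$ in block $j$. Fix an integer $\nu$, and collect consecutive blocks into $\nu$ groups of asymptotically equal length. We show that the group maxima converge jointly to independent variables with distribution function $\exp(-\nu^{-1}e^{-x/2})$.

Assign each group a level $y=(c_n+x)^{1/2}$, where $x$ may vary between groups. Then $e^{-y^2/2}=\pi e^{-x/2}/\log n$. By (18), the positive and negative parts of a group have total arc length $\{1+o(1)\}\nu^{-1}\log n$.

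Cut these parts into arcs of small fixed length $\delta$, all separated by gaps of length at least $\delta^2$ and with gaps occupying a proportion $O(\delta)$. By (20), the probability of an exceedance in the gaps or leftover pieces is $O(\delta)+o(1)$.

On one arc, use arc length $\vartheta$ as the parameter. Bounded curvature implies that the $L^2$ distances of $X$ are at least $k_\delta|\vartheta-\vartheta'|$, where $k_\delta=1-C\delta$. They therefore dominate the distances of $\zeta_1\cos(k_\delta\vartheta)+\zeta_2\sin(k_\delta\vartheta)$. Slepian's inequality and polar coordinates give
$$P(\max X>y)\ge\frac{k_\delta\delta}{2\pi}e^{-y^2/2}.$$

By (B), the derivative of $X$ in $\vartheta$ is at most $2y$ in modulus on the arc, outside an event of probability $e^{-y^2}$. When this holds, $X$ cannot both exceed $y$ and fall below $-y$ on the arc. Also, a grid of mesh $y^{-3}$ recovers $\max|X|$ to within $2y^{-2}$. Apply the last display at level $y+2y^{-2}$, and use (20) as the upper bound. The continuous and the grid exceedance probabilities of $|X|$ on the arc are then both
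$$\{1+O(\delta)+o(1)\}\,\frac\delta\pi e^{-y^2/2}.\tag{21}$$
Passing to the grids therefore costs $O(\delta)+o(1)$ in total.

We now make different arcs independent. By the normal comparison inequality (Leadbetter et al., 1983, Chapters 4 and 11), this changes the probability of no grid exceedance by at most
$$C\sum|\varrho|(1-\varrho^2)^{-1/2}\exp\{-y_{\min}^2/(1+|\varrho|)\}.$$
The sum is over pairs of grid points in different arcs, and $y_{\min}^2=2\ell+O(1)$. By (17), all these pairs have $|\varrho|\le1-c_\delta$ for some $c_\delta>0$.

At most $\ell^C\log n$ pairs have $||s|-|s'||\le\Lambda$, and each contributes $O\{(\log n)^{-2/(2-c_\delta)}\}$. The other pairs contribute $O\{e^{-\Lambda}(\log n)^3\}$ in total. The sum therefore tends to zero. Using (21) and letting $\delta\to0$ proves the assertion about the group maxima.

**Step 5. The $d$ largest peaks.** By (18) and (20), the expected number of blocks with $M_j>x$ is at most $e^{-x/2}+o(1)$. The expected number of groups containing such a block tends to
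$$\nu\{1-\exp(-\nu^{-1}e^{-x/2})\}=e^{-x/2}+O(\nu^{-1}).$$
So some group contains two such blocks with probability at most $O(\nu^{-1})+o(1)$. By (20), the same bound holds for an exceedance in the last group, or in the first or last block of any group.

The limiting group maxima are distributed as $-2\log$ of independent exponential variables with mean $\nu$. As $\nu\to\infty$, the $d$ smallest of these exponentials converge to $(\Gamma_1,\dots,\Gamma_d)$.

Now let $n\to\infty$, then $\nu\to\infty$, then $x\to-\infty$. The $d$ largest $M_j$ converge jointly to $(-2\log\Gamma_i)_{i\le d}$. With probability tending to one, the absolute values of their locations are more than $\Lambda$ apart. With probability tending to one, these locations also define a point of $\Omega_n$, because $N\ge n^{1/\nu-o(1)}$ outside the last group.

Conversely, separated points lie in different blocks. So the maximum of (16) over separated points is $dc_n$ plus the sum of the $d$ largest $M_j$, up to $o_p(1)$. This is $2d\ell+O_p(1)$, so it exceeds the other configurations in Step 2. Together with (12) and Step 1, this proves (2) for both $\Omega$ and $\Omega_n$.

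**Step 6. Likelihood ratio and Wald statistics.** Let $p\le q$, so that (1) has filter $f_\psi$. Cover $\Omega_n$ by $O\{(\log n)^d\}$ unit cubes in the coordinates $\operatorname{artanh}a_i$. On each cube, $\kappa(\omega)$ varies by a bounded factor and is at most $Ce^{-\ell^2/2}$.

On such a cube, form the $E_j$ from the $a_i$. The family
$$\sum_{k<j_0}y_kz^k+z^{j_0}\sum_{j\le d}y_{j_0+j-1}E_j,\qquad |y|\le1,$$
is $\kappa$-regular, by the derivative identities after (13). Lemma 4 and a union bound therefore give (10) simultaneously on $\Omega_n$.

We have $\sup_{\Omega_n}Q_0=O_p(\ell)$, while $h(\omega)\ge\ell^2/2$. The argument for (11) thus applies uniformly. Both $Q^{LR}-Q^{ST}$ and $Q^W-Q^{ST}$ are uniformly $o_p(1)$ on $\Omega_n$. ∎

### S5. Proof of Proposition 1

Take $P_\omega=1-2\rho z\cos\vartheta+\rho^2z^2$, where $\vartheta=2\pi j/n$ and $0<j<n/2$. Then $V(\omega)$ contains the filter $f_k=\rho^k\cos k\vartheta$. Let $\rho\uparrow1$ with $n$ fixed. Since $\sum_{k=1}^{n-1}(1-k/n)\cos^2k\vartheta=n/4-1/2$,
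$$\sup_{\rho(\omega)<1}Q^{ST}(\omega)\ge\Big(n^{-1}\Big|\sum_t\hat\eta_te^{it\vartheta}\Big|^2-n^{-1}\sum_t\hat\eta_t^2\Big)^2,$$
where the $\hat\eta_t$ are the fitted Pearson residuals. Centring does not affect the periodogram at these frequencies, and the estimated scale is consistent.

For independent, identically distributed, standardized variables with a finite moment of order above two, the maximum periodogram ordinate over these frequencies is $\log n+O_p(1)$ (Davis and Mikosch, 1999). The result follows. ∎

### S6. Proof of Theorem 3

Work on the coupled space of Step 1, with null law $P_0$. For an alternative in $\mathcal A_n(x)$, put $g=n^{1/2}f_\psi/\lambda$, so that $\|g\|_v=1$. Apply Lemma 4 with $u=0$, $h=\lambda$ and $\kappa=e^{-\Lambda}$. Together with Step 1, it shows that the likelihood ratio $\mathcal L$ satisfies
$$\log\mathcal L=\lambda G(g)-\lambda^2/2+\text{a negligible term}.\tag{22}$$
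The probability bounds are uniform over the alternatives.

*(a)* Take any sequence of alternatives, and define
$$dP_1=\mathcal L\,dP_0,\qquad dP_*=e^{\lambda G(g)-\lambda^2/2}\,dP_0 .$$
For any event $\mathcal B$, we have $P_*(\mathcal B)\le e^{\lambda^2/2}P_0(\mathcal B)^{1/2}$. The factor $e^{\lambda^2/2}$ is bounded by a power of $\log n$, so negligible terms remain negligible under $P_*$. By (22), $E_*\min(1,dP_1/dP_*)\to1$. Hence $P_1$ and $P_*$ merge in total variation.

Let $C_n=2d\ell+O(1)$ be the critical value for $\sup_\Omega Q^{ST}$, and fix $\delta>0$. Apart from an event of vanishing probability, acceptance implies that $\xi$ lies in
$$\mathcal K=\Big\{\xi:\ \sup_{\omega\in\Omega_n}Q_G\{V(\omega)\}\le C_n+\delta\Big\}.$$
This set is symmetric and convex.

Let $k(y)=P_0\{\xi\in\mathcal K\mid G(g)=y\}$. By Anderson (1955), the Gaussian probability of a symmetric convex set does not increase as the mean moves outward along a ray. Thus $k$ is even and nonincreasing in $|y|$, and
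$$k(y)\le P_0(\mathcal K)/\{2\Phi(|y|)-1\}.$$
Also, $k(y)=0$ when $y^2>C_n+\delta$, since $g\in V(\omega)$ for some $\omega\in\Omega_n$.

Under $P_*$ we have $G(g)\sim N(\lambda,1)$, and the conditional law of $\xi$ is unchanged. Therefore
$$P_*(\mathcal K)\le\Phi(-\lambda/2)+\frac{P_0(\mathcal K)}{2\Phi(\lambda/2)-1}\,\Phi\{(C_n+\delta)^{1/2}-\lambda\}\le P_0(\mathcal K)\Phi(-x)+o(1).$$
The limit law in (2) is continuous, so $P_0(\mathcal K)\to1-\alpha$ as $n\to\infty$ and then $\delta\to0$. This proves (a).

*(b)* We use the truncated second moment method for mixtures of alternatives; see Ingster and Suslina (2003). Fix $x'>x$ and put
$$m=\lfloor s^*/(2d\Lambda)\rfloor,\qquad \mu=(2\ell)^{1/2}+x'/\sqrt d .$$
Choose $dm$ points $s_{ij}\in[0,s^*/2]$, for $i\le d$ and $j\le m$, at mutual distance at least $\Lambda$. Let $g_{ij}$ be $z^{j_0}/(1-\tau^{-1}z\tanh s_{ij})$, scaled to unit $v$-norm.

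For each $(j_1,\dots,j_d)$, the filter $n^{-1/2}\mu\sum_ig_{ij_i}$ defines a GLARMA$(p,q)$ alternative with $\omega\in\Omega_n$. By (17), it has $\lambda=\mu\sqrt d+o(1)$, so it belongs to $\mathcal A_n(x)$.

The correlation matrix of the $G(g_{ij})$ is within $Ce^{-\Lambda}\log n$ of the identity in operator norm. Multiplying by its inverse square root gives independent standard normals $\zeta_{ij}$ that differ negligibly from the $G(g_{ij})$. By (22) and a union bound, the average of the $m^d$ likelihood ratios is
$$\bar{\mathcal L}=\{1+o_p(1)\}\prod_{i=1}^d\Big(\frac1m\sum_{j=1}^me^{\mu\zeta_{ij}-\mu^2/2}\Big).$$

Put $y=(2\log m)^{1/2}=(2\ell)^{1/2}+o(1)$. With probability tending to one, all $\zeta_{ij}\le y$. After its summands are restricted to $\zeta_{ij}\le y$, each factor has mean $\Phi(y-\mu)\to\Phi(-x'/\sqrt d)$. Its variance is at most
$$m^{-1}e^{\mu^2}\Phi(y-2\mu)\le\frac{e^{-(\mu-y)^2}}{2\mu-y}\to0 .$$
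Hence $\bar{\mathcal L}\to\Phi(-x'/\sqrt d)^d$ in $P_0$-probability. Since $\bar{\mathcal L}\ge0$,
$$\mathcal E_n(\varphi_n,x)\ge E_0\{(1-\varphi_n)\bar{\mathcal L}\}\ge(1-\alpha)\Phi(-x'/\sqrt d)^d-o(1).$$
Letting $x'\downarrow x$ proves (b).

*(c)* Take $\lambda=c_*\ell^{1/2}$ and $g$ proportional to $z^{j_0}/\{1-\tau^{-1}z\tanh(s^*/2)\}$, with the other roots zero. Let $f$ be any of the finitely many $v$-orthonormal basis filters used by the test. Under $P_*$, the variable $G(f)$ is shifted by
$$\lambda\langle f,g\rangle_v=O(\lambda\|f\|_1\|g\|_\infty)=O(\lambda n^{-1/4}).$$
Under both $P_0$ and $P_*$, the statistic is therefore within $o_p(1)$ of a maximum of finitely many $\chi_L^2$ variables with the same joint law. Such maxima have equicontinuous distribution functions. Since $P_1$ and $P_*$ merge in total variation, (c) follows. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

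Andrews, D. W. K. and Ploberger, W. (1996). Testing for serial correlation against an ARMA(1,1) process. *J. Amer. Statist. Assoc.* 91, 1331–1342.

Bickel, P. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 83–96. Wiley Eastern.

Calvori, F., Creal, D., Koopman, S. J. and Lucas, A. (2017). Testing for parameter instability across different modeling frameworks. *J. Financial Econometrics* 15, 223–246.

Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.* 27, 1178–1209.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

Davies, R. B. (1987). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 74, 33–43.

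Davis, R. A. and Mikosch, T. (1999). The maximum of the periodogram of a non-Gaussian sequence. *Ann. Probab.* 27, 522–536.

Dunsmuir, W. T. M. and He, J. Y. (2016). Detecting serial dependence in binomial time series II: observation driven models. arXiv:1606.00984.

Guay, A., Guerre, E. and Lazarová, Š. (2013). Robust adaptive rate-optimal testing for the white noise hypothesis. *J. Econometrics* 176, 134–145.

Hall, P. and Stewart, M. (2005). Theoretical analysis of power in a two-component normal mixture model. *J. Statist. Plann. Inference* 134, 158–179.

Hannan, E. J. (1982). Testing for autocorrelation and Akaike's criterion. *J. Appl. Probab.* 19A, 403–412.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

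Lin, Y. and Lucas, A. (2025). Testing for the absence of score-driven parameter dynamics. Tinbergen Institute Discussion Paper 2025-063/III.

Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 61–81.

Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. *Ann. Probab.* 38, 1947–1985.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 302–305.
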